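# Heavy-Tailed Mean Estimation in Unconditional Norms: A Polynomial-Time Algorithm and Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a polynomial-time algorithm can estimate the mean of a $d$-dimensional random vector from $n$ i.i.d. samples, when the covariance is finite and unknown and the error is measured in an unconditional norm. Let $R$ be the largest standard deviation of a linear functional of dual norm one, and let $S$ be the norm of the vector of coordinate standard deviations. At confidence $1-2^{-d}$, error $O(R\sqrt{d/n})$ is attained by an algorithm of Cherapanamjeri, Hopkins, Kathuria, Raghavendra and Tripuraneni, whose running time is polynomial in the inverse failure probability $1/\delta$. We prove:

- For $n\gg d$, a polynomial-time algorithm attains error $O(\sqrt{RS\,d/n})\le O(R\,d^{3/4}/\sqrt n)$ at this confidence, in every unconditional norm that it can evaluate.
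- Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the exponent $3/4$ cannot be lowered for efficiently computable unconditional norms given as part of the input.
- Under the randomized Exponential Time Hypothesis, the exponents in $\sqrt{RS}$ are optimal for the mixed norms $\ell_p(\ell_\infty)$, for each rational $1\le p<\infty$. For these norms, coming within a factor $(\log\frac1\delta)^\beta$ of the Lugosi–Mendelson rate, where $0\le\beta<1/4$, is impossible in time $\mathrm{poly}(n,d)\exp((\log\frac1\delta)^{1-4\beta-\gamma})$ for every $\gamma>0$.

The lower bounds concern uncorrupted samples, apply to all estimators, and use only worst-case complexity assumptions.

## 1 Introduction

A finite covariance is enough to estimate a mean with a confidence bound that grows only like $\sqrt{\log(1/\delta)}$. Lugosi and Mendelson proved this for every norm on $\mathbb R^d$ [LM19]. In the Euclidean norm, it can also be done in polynomial time [Hop20, CFB19].

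Beyond the Euclidean norm, known algorithms often give up either speed or accuracy. Both losses appear in the work of Cherapanamjeri, Hopkins, Kathuria, Raghavendra and Tripuraneni [CHKRT20]. For mean estimation in a general norm they keep the Lugosi–Mendelson rate and spend time $\mathrm{poly}(1/\delta)$. For covariance estimation they keep polynomial time, and at $\delta=2^{-d}$ their error is about $d^{3/4}/\sqrt n$ in place of $\sqrt{d/n}$. They ask whether such a tradeoff is inherent, and give low-degree evidence against improvements within the median-of-means framework. We study the following quantitative form of their question.

> *How much accuracy must a high-confidence estimator give up in order to run in polynomial time?*

We answer it for mean estimation in unconditional norms at confidence $1-2^{-d}$, under standard worst-case assumptions. The exponent $3/4$ appears here too, and in this setting it is optimal.

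### 1.1 Results

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual unit ball $B_*$. It is *unconditional* if $\|x\|$ depends only on $|x_1|,\dots,|x_d|$. Examples are the $\ell_p$, top-$k$, Orlicz and mixed norms. For a random vector $X$ with mean $\mu$ and covariance $\Sigma$, put
$$R=\sup_{u\in B_*}(u^\top\Sigma u)^{1/2},\qquad S=\big\|(\Sigma_{11}^{1/2},\dots,\Sigma_{dd}^{1/2})\big\|.$$
With independent uniform signs $\xi_i$, the *Lugosi–Mendelson rate* is
$$r_*=\frac1n\,\mathbb E\Big\|\sum_{i\le n}\xi_i(X_i-\mu)\Big\|+R\sqrt{\frac{\log(1/\delta)}n}.$$

**Theorem 1.1** ([LM19]; [CHKRT20, Theorem 6.1]). *Given a separation oracle for $B_*$ and $n\gg\log(1/\delta)$ samples, one can attain error $O(r_*)$ with probability $1-\delta$ in time $\mathrm{poly}(n,d,1/\delta)$, without knowing $\Sigma$.*

#### 1.1.1 A polynomial-time estimator

At $\delta=2^{-d}$ we have $r_*=\Theta(R\sqrt{d/n})$. In an unconditional norm, coordinatewise median-of-means gives $O(S\sqrt{d/n})$, and $S$ can be as large as $\sqrt d\,R$. We attain the geometric mean of these two bounds.

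**Theorem 1.2** (Informal, see Theorem 3.1). *Given an oracle evaluating an unconditional norm and $n\gg d$ samples, a polynomial-time algorithm attains error*
$$O\big(\sqrt{RS\,d/n}\big)\le O\big(R\,d^{3/4}/\sqrt n\big)\quad\text{with probability }1-2^{-d}.$$

#### 1.1.2 Optimality of the exponent 3/4

**Theorem 1.3** (Informal, see Theorem 5.1). *Let the input include an efficiently computable unconditional norm, and let $\delta=2^{-d}$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm attains error $R\,d^{3/4-\gamma}/\sqrt n$ for a constant $\gamma>0$. Under randomized ETH, error $O(r_*)$ requires time $(1/\delta)^{\Omega(1)}$.*

The second statement shows that the dependence on $\delta$ in Theorem 1.1 is optimal up to the degree of the polynomial.

#### 1.1.3 Optimality for mixed norms

The norms behind Theorem 1.3 are built for the reduction. Our main lower bound concerns a familiar family, the norms
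$$\|A\|_{p,\infty}=\Big(\sum_a\max_b|A_{ab}|^p\Big)^{1/p}$$
on matrices with $d$ entries.

**Theorem 1.4** (Informal, see Theorem 6.1). *Assume randomized ETH. Fix a rational $1\le p<\infty$ and a small $\gamma>0$. For the norms $\|\cdot\|_{p,\infty}$:*

1. *No polynomial-time algorithm attains error $\mathrm{polylog}(d)\,R^{1/2+\gamma}S^{1/2-\gamma}\sqrt{d/n}$ with probability $1-2^{-d}$.*
2. *For $0\le\beta<1/4$, no algorithm attains error $O(k^\beta r_*)$ with probability $1-2^{-k}$, for all $k$, in time $\mathrm{poly}(n,d)\exp(k^{1-4\beta-\gamma})$.*

The restriction $p<\infty$ is necessary, since $S=R$ when $p=\infty$.

**Scope.** The hard matrices in Theorem 1.4 have far more columns than rows, so the gap exhibited in part 1 is an arbitrary power of $\log d$. All our lower bounds use that $\Sigma$ is unknown, as it is in Theorem 1.1. At $\delta=2^{-d}$ this is unavoidable, because a known $\Sigma$ lets one whiten the data and apply a Euclidean estimator. Our hard distributions have large kurtosis, and we make no claim about spectral-norm covariance estimation for the hypercontractive distributions of [CHKRT20].

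### 1.2 Techniques

**A column-by-column certificate.** Reweighting algorithms need a computable upper bound on $\sup_{u\in B_*}u^\top Au$ for an empirical covariance $A$. We take the norm of each column of $A$, and then the norm of the resulting vector. This bound is convex in $A$, and for $A=\Sigma$ it is at most $RS$.

**Hiding a witness in a tail event.** From a formula we build a samplable distribution $U$. A satisfying assignment determines a rare event $J$, and making $J$ rarer gives a second distribution $P$. An estimator that fails under $P$ with probability only $2^{-k}$ must still report the mean of $P$ when it sees nearly $k$ samples from $J$. If it is accurate enough, its output on samples from $U$ differs from the known mean of $U$. This reveals that the formula is satisfiable.

**Making the witness the only source of variance.** The estimator owes us that accuracy only if $P$ has small variance in *every* direction of $B_*$. So the reduction must be sound even on satisfiable formulas, once the witness is removed. For Theorem 1.3 we arrange this with list decoding. For Theorem 1.4 we write the formula as a system of polynomial identities with at most one solution, and check the system on hyperplanes of $\mathbb F_q^t$. The soundness error is $O(D/q)$ for polynomials of degree $D$. This linear dependence on $1/q$ is what makes the lower bound meet the algorithm.

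### 1.3 Related Work

**Algorithms.** Steinhardt, Charikar and Valiant [SCV18] give robust mean estimators for norms in which the largest variance can be approximated, including $\ell_p$ for $p\le2$. Combining bucketed means with reweighting, and finding good weights by Gaussian rounding and duality, are ideas of [DL22, DKP20, HLZ20]. Section 3 follows them, and its new ingredient is the certificate. That certificate resembles the use of the rows of a matrix as test directions for $2\to q$ norms [GMU25, HT26]. Statistical rates in $\ell_p$ norms are studied in [ACHLZ26].

**Lower bounds.** The closest earlier work is by Hopkins and Li [HL19]. They reduce a nonstandard unique-solution variant of Small-Set Expansion to mean estimation under adversarial contamination, and we take the role of uniqueness from them. Hardness of quadratic maximization over convex bodies is studied in [BLN21], but does not by itself imply hardness of estimation.

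Heavy-tailed estimators need not tolerate arbitrary outliers [CL24]. Our outliers have non-negligible probability under the true distribution, which permits a change of measure. Such arguments are standard in statistical lower bounds [DLLO16], and a related one derives robustness from privacy [GH22].

**Codes and proof systems.** Section 5 decodes concatenated codes in the manner of Guruswami and Sudan [GS99, GS00]. Section 6 uses routing networks as in [PS94], quotient polynomials as in [BS08], and the near-transitivity of the consistency graph discovered by Raz and Safra [RS97]. Low-degree tests with soundness proportional to $1/q$ appear in [MZ23]. We need a version that also enforces constraints and allows nonuniform weights, and we prove it directly.

## 2 Preliminaries

An estimator *has error $\rho$ at confidence $1-\delta$* if, for every distribution with finite covariance, $\|\hat\mu-\mu\|\le\rho$ with probability at least $1-\delta$ over the samples and its own coins. Here $\rho$ may depend on the distribution. Logarithms are to base two.

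### 2.1 Norms

An unconditional norm is monotone in the absolute values of the coordinates, and its dual is unconditional. For $A\succeq0$ we write $R(A)$ and $S(A)$ for the quantities above with $A$ in place of $\Sigma$.

**Fact 2.1.** *In every norm, the first term of $r_*$ is at most $R\sqrt{d/n}$. In an unconditional norm, $R\le S\le\sqrt d\,R$.*

*Proof.* For $z$ in the range of $\Sigma$ we have $\|z\|\le R\|\Sigma^{\dagger/2}z\|_2$, which gives the first claim. Put $\sigma_j=\Sigma_{jj}^{1/2}$. For $u\in B_*$ we have $u^\top\Sigma u\le(\sum_j|u_j|\sigma_j)^2\le S^2$. Now choose $u\in B_*$ with $\langle u,\sigma\rangle=S$. Averaging over sign changes of $u$ gives $R^2\ge\sum_ju_j^2\sigma_j^2\ge S^2/d$. ∎

### 2.2 Complexity assumptions

*Randomized ETH* says that for some $c>0$, no bounded-error algorithm solves 3-SAT on $v$ variables in time $O(2^{cv})$. *Unique 3-SAT* is 3-SAT with the promise of at most one satisfying assignment.

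**Fact 2.2.** *If Unique 3-SAT has a bounded-error polynomial-time algorithm, then $\mathsf{NP}\subseteq\mathsf{BPP}$ [VV86]. Under randomized ETH, there is $c>0$ such that it has no bounded-error algorithm with time $O(2^{cv})$ [CIKP08]. It also has none with time $2^{o(m)}\mathrm{poly}(v)$, where $m$ is the number of clauses.*

The last claim follows from the previous one by the sparsification lemma [IPZ01]. Sparsification creates no new satisfying assignments, so it preserves the promise.

## 3 Mean estimation in unconditional norms

This section gives the algorithm. We treat its convex programs as solved exactly. Solving them by the ellipsoid method [GLS88] adds an arbitrary $\tau>0$ to the error, in time polynomial in the bit length of the input and $\log(1/\tau)$.

**Theorem 3.1.** *There are a universal constant $C$ and a polynomial-time algorithm with the following property. Given an evaluation oracle for an unconditional norm, a number $\delta$, and $n\ge C(d+\log(1/\delta))$ samples, it has error*
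$$C\sqrt{RS\,\frac{d+\log(1/\delta)}{n}}$$
*at confidence $1-\delta$.*

Split the samples into $k=\lceil C_0(d+\log(1/\delta))\rceil$ buckets of size $\lfloor n/k\rfloor$, for a large constant $C_0$. The bucket means $Z_1,\dots,Z_k$ have covariance $\Sigma'=\Sigma/\lfloor n/k\rfloor$. Let $\mathcal W$ be the set of probability vectors on $[k]$ with all entries at most $1/(0.99k)$. For a $d\times d$ matrix $A$ define
$$\Phi(A)=\big\|(\|Ae_1\|,\dots,\|Ae_d\|)\big\|.$$
This is a norm on matrices, it takes $d+1$ oracle calls to evaluate, and $\Phi(zz^\top)=\|z\|^2$.

**Algorithm.** Start with $x$ equal to the coordinatewise median of the $Z_i$. Repeat the following $\lceil\log d\rceil+1$ times, then output $x$.

1. Find $w\in\mathcal W$ minimizing the convex function $\Phi\big(\sum_iw_i(Z_i-x)(Z_i-x)^\top\big)$.
2. Replace $x$ by $\sum_iw_iZ_i$.

The analysis uses two lemmas.

**Lemma 3.2.** *If $A\succeq0$, then $R(A)^2\le\Phi(A)\le R(A)S(A)$.*

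**Lemma 3.3.** *With probability at least $1-\delta$, the initial point satisfies $\|x-\mu\|\le25\,S(\Sigma')$, and some $w^*\in\mathcal W$ satisfies $\sum_iw_i^*(Z_i-\mu)(Z_i-\mu)^\top\preceq10^4\Sigma'$.*

*Proof of Theorem 3.1.* Work on the event of Lemma 3.3. Put $\rho=100\sqrt{R(\Sigma')S(\Sigma')}$ and $\mu^*=\sum_iw_i^*Z_i$. Jensen's inequality and Fact 2.1 give $\|\mu^*-\mu\|\le100R(\Sigma')\le\rho$. The covariance $A^*$ of the $Z_i$ under $w^*$ satisfies $A^*\preceq10^4\Sigma'$, so $\Phi(A^*)\le\rho^2$ by Lemma 3.2.

Consider one iteration, and let $\Delta=\|x-\mu^*\|$. The objective at $w^*$ is
$$\Phi\big(A^*+(\mu^*-x)(\mu^*-x)^\top\big)\le\rho^2+\Delta^2.$$
Fix $u\in B_*$. By Lemma 3.2, the standard deviation of $\langle Z_i,u\rangle$ is at most $\rho+\Delta$ under the minimizer $w$, and at most $\rho$ under $w^*$.

Any two elements of $\mathcal W$ are at total variation distance at most $1/99$, so they share a common part of mass at least $98/99$. By Cauchy–Schwarz, conditioning on that part moves either mean by at most $1/\sqrt{98}$ standard deviations. Hence the new point is within $(2\rho+\Delta)/9$ of $\mu^*$.

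Initially $\Delta\le25S(\Sigma')+\rho\le(d^{1/4}+1)\rho$, by Fact 2.1. So the output is within $O(\rho)=O(\sqrt{RSk/n})$ of $\mu$. ∎

### 3.1 Remaining proofs

*Proof of Lemma 3.2.* For $u\in B_*$,
$$u^\top Au=\sum_ju_j\langle Ae_j,u\rangle\le\sum_j|u_j|\,\|Ae_j\|\le\Phi(A).$$
Cauchy–Schwarz for the form $A$ gives $\|Ae_j\|=\sup_{u\in B_*}u^\top Ae_j\le R(A)A_{jj}^{1/2}$. The upper bound follows by monotonicity. ∎

*Proof of Lemma 3.3.* Let $T=25$. Unions of two halfspaces have VC dimension $O(d)$. By Chebyshev's inequality and the Vapnik–Chervonenkis uniform convergence theorem, with probability $1-\delta$,
$$\#\{i:|\langle Z_i-\mu,u\rangle|>T(u^\top\Sigma'u)^{1/2}\}\le2k/T^2\quad\text{for all }u.\tag{3.1}$$
Taking $u=e_j$ for each $j$ bounds the initial point.

Put $Y_i=(\Sigma')^{\dagger/2}(Z_i-\mu)$. Fix $G\succeq0$ with trace one, and draw $g\sim\mathcal N(0,G)$. If $Y_i^\top GY_i>16T^2$, then $|\langle Y_i,g\rangle|>2T$ with probability at least $0.6$. Also $\|g\|_2\le2$ with probability at least $3/4$. So $|\langle Y_i,g\rangle|>T\|g\|_2$ with probability at least $1/3$.

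By (3.1), there are therefore at most $6k/T^2\le k/100$ such indices. The uniform distribution on the others lies in $\mathcal W$ and has $\sum_iw_iY_i^\top GY_i\le16T^2=10^4$. The minimax theorem gives one $w^*$ that works for all $G$. ∎

## 4 From formulas to tail events

Both lower bounds go through one reduction. Throughout, $\varphi$ is an instance of Unique 3-SAT.

**Definition 4.1.** Let $0<\varepsilon\le1$ and $0<s\le1/4$. An *$(\varepsilon,s)$-encoding* of $\varphi$ consists of a norm on $\mathbb R^d$, vectors $X_\omega\in\{0,1\}^d$ indexed by a finite set $\Omega$, and a subset $J\subseteq\Omega$. For uniform $\omega$ we require:

- **(E1)** $\mathbb E[\mathbf 1_{\omega\notin J}\langle X_\omega,u\rangle^2]\le s\varepsilon$ for all $u\in B_*$.
- **(E2)** $\mathbb E[\mathbf 1_{\omega\in J}\langle X_\omega,u\rangle^2]\le2\varepsilon$ for all $u\in B_*$.
- **(E3)** If $\varphi$ is unsatisfiable, then $J=\emptyset$. Otherwise $\Pr(\omega\in J)=\varepsilon$ and $\|\mathbb E[\mathbf 1_{\omega\in J}X_\omega]\|\ge\varepsilon$.

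The reduction will know everything except $J$. Let $k\ge6$, $n\ge k/\varepsilon$ and $L=\log(1/s)$. Choose a power of two $\lambda\le1$ such that
$$\kappa:=n\lambda\varepsilon\in\Big[\frac k{40L},\frac k{20L}\Big].$$
Let $U$ draw each $\omega$ with probability $\lambda/|\Omega|$ and output $X_\omega$. With the remaining probability it draws a blank symbol and outputs $0$. Define $P$ in the same way, except that each $\omega\in J$ has probability $s\lambda/|\Omega|$.

By (E1) and (E2), the distribution $P$ has
$$R\le\sqrt{3s\kappa/n},\qquad\text{and hence}\qquad R\sqrt{k/n}\le11\sqrt{sL}\cdot\kappa/n.\tag{4.1}$$

**Lemma 4.2.** *Suppose an estimator, given $n$ samples from $P$, is within $\kappa/(4n)$ of their mean $\mu_P$ with probability at least $1-2^{-k}$. Run it on $n$ samples from $U$, which has mean $\mu_U$. With probability at least $3/4$, the distance $\|\hat\mu-\mu_U\|$ is at most $\kappa/(4n)$ if $\varphi$ is unsatisfiable, and at least $\kappa/(2n)$ if $\varphi$ is satisfiable.*

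*Proof.* If $\varphi$ is unsatisfiable, then $P=U$ and we are done. Otherwise (E3) gives
$$\|\mu_U-\mu_P\|\ge(1-s)\lambda\varepsilon\ge3\kappa/(4n).$$
Under $U$, at most $10\kappa$ of the $n$ draws lie in $J$, except with probability $1/10$. Every such sequence of draws is at most $s^{-10\kappa}\le2^{k/2}$ times as likely under $U$ as under $P$. So on samples from $U$,
$$\Pr\big(\|\hat\mu-\mu_P\|>\kappa/(4n)\big)\le1/10+2^{k/2}2^{-k}<1/4.$$
The triangle inequality finishes the proof. ∎

We can sample from $U$ and compute $\mu_U$ without knowing $J$. Thus one call to the estimator and one approximate evaluation of the norm decide $\varphi$.

## 5 Optimality of the exponent 3/4

Call a family of norms *efficient* if each member on $\mathbb R^d$ has a description of length $\mathrm{poly}(d)$, from which the norm and a maximizing functional in $B_*$ can be computed in polynomial time. This also yields a weak separation oracle for $B_*$ [GLS88], as Theorem 1.1 requires. In this section the estimator receives the description.

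**Theorem 5.1.** *The following hold at confidence $1-2^{-d}$, even for $n=d^2$ and distributions on $\{0,1\}^d$.*

1. *There is an efficient family of unconditional norms such that, for every $\gamma>0$, no polynomial-time estimator has error $R\,d^{3/4-\gamma}/\sqrt n$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*
2. *Assume randomized ETH. For every $K$ there are $c>0$ and an efficient family of unconditional norms for which no estimator running in time $2^{cd}\mathrm{poly}(n)$ has error $KR\sqrt{d/n}$.*

**The norm.** Let $\varphi$ have $v$ variables. Take $q=2^a$ and $h<q$ with $ah\ge v$. Encode assignments injectively as polynomials $f$ of degree less than $h$ over $\mathbb F_q$, by writing their bits into the coefficients. Let $E:\mathbb F_q\to[B]^b$ be a code in which distinct words agree in at most $\theta b$ positions.

The coordinates are $\Omega=\mathbb F_q\times[b]\times[B]$, so $d=qbB$. Let $c_f$ be the indicator vector of the set $\{(x,r,E(f(x))_r):x\in\mathbb F_q,\ r\in[b]\}$. With $s=2\theta+8h/q$, define
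$$\|w\|_\varphi=\max\Big\{\sqrt{sqb}\,\|w\|_2,\ \max_{f\text{ satisfies }\varphi}\langle|w|,c_f\rangle\Big\},$$
where an empty maximum is zero. This norm is unconditional.

**Lemma 5.2.** *If $s\le1/4$, the vectors $X_\omega=e_\omega$ give a $(1/B,s)$-encoding of $\varphi$.*

**Lemma 5.3.** *The norm $\|w\|_\varphi$ and a maximizing functional can be computed in polynomial time from $\varphi$, $E$ and $w$.*

*Proof of Theorem 5.1.* We apply Lemma 4.2 with $k=d$ and $n=d^2\ge kB$.

For part 1, we may assume $\gamma\le1/4$. Let $E$ be the identity, so that $b=1$, $B=q$, $\theta=0$ and $d=q^2$. Take $h=v$, and let $q$ be the least power of two above $|\varphi|^{1/\gamma}$. By (4.1), the estimator's error on $P$ is at most
$$q^{1/2-2\gamma}\cdot11\sqrt{sL}\cdot\frac\kappa n=O\big(q^{-2\gamma}\sqrt{v\log q}\big)\frac\kappa n=o\Big(\frac\kappa n\Big).$$
So Unique 3-SAT is solved in randomized polynomial time, and Fact 2.2 applies.

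For part 2, let $1/\theta$ be a large integer constant, and take $b=a$ and $B=4^{1/\theta}$. At most a fraction $2^bB^{-\theta b}=1/q$ of all words agree with a given word in $\theta b$ or more positions. So a greedy search finds $E$ in time $\mathrm{poly}(q)$. Take the least $q=2^a$ with $\theta qa\ge v$, and let $h=\lceil\theta q\rceil$. Then $d=\Theta_\theta(v)$, and $s\le11\theta$ for large $v$.

Choose $\theta$ so small that $11K\sqrt{sL}\le1/4$. By (4.1) and Lemma 4.2, the estimator decides $\varphi$ in time $2^{O_\theta(cv)}\mathrm{poly}(v)$. For small $c$ this contradicts Fact 2.2. ∎

### 5.1 Remaining proofs

*Proof of Lemma 5.2.* Let $J$ be the support of $c_f$ for the satisfying $f$, if there is one. It has density $\varepsilon=1/B$, and $\|c_f/d\|_\varphi\ge qb/d=\varepsilon$. This gives (E3).

The dual ball is the convex hull of the Euclidean ball of radius $\sqrt{sqb}$ and the sign vectors supported on $J$. By convexity it suffices to check (E1) and (E2) on these. A point of the Euclidean ball has total second moment at most $sqb/d=s\varepsilon$. A sign vector contributes $0$ off $J$ and $\varepsilon$ on $J$. ∎

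*Proof of Lemma 5.3.* We use the weighted decoder of Guruswami and Sudan [GS99]. Given nonnegative integers $m_{x\alpha}$ for $x,\alpha\in\mathbb F_q$, it lists all $f$ of degree at most $h$ with
$$\sum_xm_{x,f(x)}>\Big(h\sum_{x,\alpha}m_{x\alpha}^2\Big)^{1/2},$$
in time polynomial in $q$ and $\sum m_{x\alpha}$.

We may assume $w\ge0$ and $\|w\|_2=1$. It suffices to list all $f$ with $\langle w,c_f\rangle>\sqrt{sqb}$, since we can then test each one against $\varphi$.

Let $w_x$ be the block of $w$ indexed by $x$. Let $\chi_\alpha$ be the indicator of $\{(r,E(\alpha)_r):r\in[b]\}$, scaled to unit length. Distinct $\chi_\alpha$ have inner product at most $\theta$. Put
$$z_{x\alpha}=\big(\langle w_x,\chi_\alpha\rangle-\sqrt\theta\,\|w_x\|_2\big)_+.$$
Then
$$\|z_x\|_2^2+\sqrt\theta\,\|w_x\|_2\|z_x\|_1=\Big\langle w_x,\sum_\alpha z_{x\alpha}\chi_\alpha\Big\rangle\le\|w_x\|_2\big(\|z_x\|_2+\sqrt\theta\,\|z_x\|_1\big).$$
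So $\|z_x\|_2\le\|w_x\|_2$, and hence $\|z\|_2\le1$.

If $\langle w,c_f\rangle>\sqrt{sqb}$, then $\sum_xz_{x,f(x)}>\sqrt{sq}-\sqrt{\theta q}\ge2\sqrt h$. The weights $m_{x\alpha}=\lfloor qz_{x\alpha}\rfloor$ satisfy $\sum m_{x\alpha}^2\le q^2$ and $\sum_xm_{x,f(x)}>2q\sqrt h-q\ge q\sqrt h$. So the decoder lists $f$. ∎

## 6 Optimality for mixed norms

Here the norm is fixed, and the formula enters only through the distribution.

**Theorem 6.1.** *Assume randomized ETH. Fix a rational $p\in[1,\infty)$ and constants $C\ge1$, $\gamma\in(0,1/2]$ and $\beta\in[0,1/4)$. For the norms $\|\cdot\|_{p,\infty}$ on matrices of arbitrary shape, the following hold, even for $n=d^2$ and distributions on $\{0,1\}^d$.*

1. *No polynomial-time estimator has error $(\log d)^CR^{1/2+\gamma}S^{1/2-\gamma}\sqrt{d/n}$ at confidence $1-2^{-d}$.*
2. *No estimator has error $Ck^\beta r_*$ at confidence $1-2^{-k}$, for all $1\le k\le d$, in time $\mathrm{poly}(n,d)\exp(k^{1-4\beta-\gamma})$.*

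**Parameters.** Let $\varphi$ have $m$ clauses, each with exactly three literal occurrences, and assume every variable occurs. Fix integers $t\ge12p$ and $j\ge2$. Let $h$ be the least power of two with $h^t\ge3m$, and put
$$q=h^j,\qquad D=4th.$$
Implicit constants may depend on $t$ and $j$. We take $m$ large, so $q/D$ exceeds any given constant.

**Systems of identities.** A *system* has unknowns $F=(F_1,\dots,F_M)$, which are polynomials in $\mathbb F_q[x_1,\dots,x_t]$ of total degree at most $D$. Its constraints are of two kinds.

- **(P)** $Q(x,F(x))=0$, where $Q$ is a given polynomial of degree at most $D$ in $x$ and at most $3$ in the other variables.
- **(I)** $F_l(x)=\prod_i(x_i+e_i)^{b_i}\cdot F_{l'}(g_e(x))$, where $e\in\mathbb F_q^t$, $0\le b_i\le4h$, and $g_e(x)=(1/(x_i+e_i))_{i\le t}$.

A *solution* satisfies every constraint as an identity of rational functions.

**Lemma 6.2.** *In time $\mathrm{poly}(m)$ one can build a system with $M=O(\log m)$ whose solutions are in bijection with the satisfying assignments of $\varphi$.*

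Write $F^*$ for the solution, if there is one.

**The distribution.** Let $N\in[q^t,2q^t]$ be the number of affine hyperplanes in $\mathbb F_q^t$. A *label* for a hyperplane $H$ is an $M$-tuple $\psi$ of polynomials of degree at most $D$ on $H$. It is *valid* if it satisfies each constraint (P) at every $x\in H$, and each constraint (I) at every $x\in H$ for which $g_e(x)$ is defined and lies in $H$.

Our matrices have one row per hyperplane, with one entry per label. Thus
$$\log d=O(MD^{t-1}\log q)=O(h^{t-1}\log^2h)=o(m).\tag{6.1}$$
Let $\Omega=\mathbb F_q^t\times\mathbb F_q^M$, and define
$$X_{(x,y)}(H,\psi)=\mathbf 1[\psi\text{ is valid},\ x\in H,\ \psi(x)=y].$$
All these matrices can be computed in time $\mathrm{poly}(d)$. The guarantees in Theorem 6.1 are unchanged when the norm is rescaled, so we work with $\|\cdot\|=qN^{-1/p}\|\cdot\|_{p,\infty}$.

**Lemma 6.3.** *This is an $(\varepsilon,s)$-encoding of $\varphi$, with $\varepsilon=q^{-M}$ and $s=(D+2)/q$.*

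### 6.1 Proof of Theorem 6.1

In both parts we take $n=d^2$ and $k\le d$, so $n\ge k/\varepsilon$. We show that the estimator's error on $P$ is $o(\kappa/n)$ and that it runs in time $2^{o(m)}$. Lemma 4.2 then contradicts Fact 2.2.

Two observations serve both parts. Under $P$, each entry equals one with probability at most $\lambda\varepsilon/q=\kappa/(nq)$. Also, the norm of a matrix is at most $q$ times its largest entry in absolute value.

*Part 1.* Take $k=d$. The observations give $S\le\sqrt{q\kappa/n}$. Together with (4.1), this bounds the error by
$$(\log d)^C(3sq)^{1/4+\gamma/2}q^{-\gamma}\sqrt{40L}\cdot\frac\kappa n\le h^{Ct+1-\gamma j}\cdot\frac\kappa n.$$
Choose $j>(Ct+1)/\gamma$. The running time is $\mathrm{poly}(d)=2^{o(m)}$ by (6.1).

*Part 2.* We may assume $\gamma<1-4\beta$. Take $k=\lceil40Lq^2\log d\rceil$. Then $\kappa\ge q^2\log d$ and $k\le h^{2j+t}$.

Each entry of $\sum_i\xi_iX_i$ is a sum of independent symmetric variables bounded by one, with total variance at most $\kappa/q$. Bernstein's inequality and a union bound give
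$$\mathbb E\Big\|\sum_i\xi_iX_i\Big\|\le q\cdot O\Big(\sqrt{\kappa\log d/q}+\log d\Big)=O(\kappa/\sqrt q).$$
By Jensen's inequality, centering the $X_i$ at most doubles this. With (4.1) we obtain
$$r_*=O(\sqrt{sL})\,\kappa/n=h^{(1-j)/2+o(1)}\,\kappa/n.$$

Choose $j=\lceil(2\beta t+2)/(1-4\beta)\rceil$. Then $\beta(2j+t)<(j-1)/2$, so $Ck^\beta r_*=o(\kappa/n)$. Moreover $2j+t\le(t+6)/(1-4\beta)$, so
$$k^{1-4\beta-\gamma}\le h^{(t+6)(1-\gamma)}.$$
If we choose $t>6/\gamma$, this is $o(h^t)=o(m)$. ∎

### 6.2 Arithmetization: proof of Lemma 6.2

We first build three operations. Each adds $O(1)$ unknowns, and these are uniquely determined by the earlier ones.

*Bounding individual degrees.* The right side of (I) is a polynomial exactly when $\deg_{x_i}F_{l'}\le b_i$ for all $i$. In that case it obeys the same bounds, so its total degree is at most $D$. Hence (I), with $e=0$ and a new unknown $F_l$, imposes these bounds on $F_{l'}$.

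*Translation.* Apply (I) with $e=0$, and then apply (I) to the result with a general $e$ and the same $b$. This produces an unknown equal to $F_{l'}(x+e)$.

*Vanishing on the grid.* Let $\Gamma=\mathbb F_h^t\subseteq\mathbb F_q^t$. Let $V(x)$ be an expression of the form (P) with individual degrees at most $4h$. Introduce unknowns $G_1,\dots,G_t$, where $G_i$ has degree less than $h$ in each of $x_1,\dots,x_{i-1}$ and at most $4h$ in each other variable. Impose
$$V=\sum_i(x_i^h-x_i)G_i.$$
Successive division by $x_1^h-x_1,\dots,x_t^h-x_t$ shows that such $G_i$ exist exactly when $V$ vanishes on $\Gamma$. They are unique: if the sum is zero, comparing degrees in $x_1$ gives $G_1=0$, then comparing degrees in $x_2$ gives $G_2=0$, and so on.

A *table* is an unknown with all individual degrees less than $h$. Tables correspond bijectively to functions $\Gamma\to\mathbb F_q$. We represent known functions on $\Gamma$ by polynomials in the same way.

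Identify $\Gamma$ with a vector space over $\mathbb F_2$. Beneš routing [Ben64] writes any permutation $\pi$ of $\Gamma$, in polynomial time, as a composition of $O(\log m)$ maps $x\mapsto x+c(x)e$, where $e$ is a basis vector and $c:\Gamma\to\{0,1\}$. The composition of a table $f$ with one such map is the table $f'$ determined by
$$f'(x)=(1-c(x))f(x)+c(x)f(x+e)\qquad(x\in\Gamma).$$
So $O(\log m)$ uniquely determined unknowns produce the table $f\circ\pi$.

Place the $3m$ literal occurrences at distinct points of $\Gamma$. Let $I$ be the indicator of these points, and let $\nu(x)\in\{0,1\}$ be the value that makes the literal at $x$ true. Let $\pi_1$ cycle through the occurrences of each variable, and let $\pi_2$ cycle through each clause. Both fix the unused points, where we set $\nu=0$. Require a table $f$ to satisfy, on $\Gamma$,
$$f^2=f,\qquad(1-I)f=0,\qquad f\circ\pi_1=f,\qquad I\prod_{r=0}^2(f\circ\pi_2^r-\nu\circ\pi_2^r)=0.$$
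Each expression has individual degrees at most $4h$ and degree at most $3$ in the unknowns. The tables $f$ meeting these conditions correspond exactly to the satisfying assignments, and $f$ determines every other unknown. ∎

### 6.3 Soundness: proof of Lemma 6.3

We repeatedly use two standard facts about a nonzero polynomial of degree $r<q$ on an affine space over $\mathbb F_q$. It vanishes on at most a fraction $r/q$ of the points. It is also divisible by the equation of every hyperplane on which it vanishes, so there are at most $r$ such hyperplanes.

Call a label on $H$ *spurious* if it is valid and is not the restriction of a solution. Two labeled hyperplanes are *adjacent* if their normals are linearly independent and their labels agree on their whole intersection. We need two lemmas, proved in Section 6.4.

**Lemma 6.4.** *If a tuple $F$ of degree at most $D$ is not a solution, then $F|_H$ is valid for at most $8q^5$ hyperplanes $H$.*

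**Lemma 6.5.** *Let $\pi$ be a probability distribution on hyperplanes with $\pi(H)\le q^{-11}$ for all $H$. Give each hyperplane in its support one spurious label. Then two independent draws from $\pi$ are adjacent with probability at most $1/q$.*

*Proof of Lemma 6.3.* Let $J=\{(x,F^*(x)):x\in\mathbb F_q^t\}$, or $J=\emptyset$ if there is no solution. In the first case $J$ has density $\varepsilon$. The matrix $\mathbb E[\mathbf 1_JX_\omega]$ then has entry $\varepsilon/q$ at $(H,F^*|_H)$ for every $H$, so its norm is at least $\varepsilon$. This proves (E3).

By convexity, it suffices to prove (E1) and (E2) at extreme points $u$ of $B_*$. Such a point selects one label $\psi_H$ in each row and gives it weight $qN^{-1/p}z_H$, where $z$ lies in the dual ball of $\ell_p$. In particular $\|z\|_\infty\le1$ and $\|z\|_1\le N^{1/p}$. Note that $N^{1/p}\ge q^{12}$. Expanding the square,
$$\mathbb E\langle X_\omega,u\rangle^2\le\varepsilon N^{-2/p}\sum_{H,H'}|z_H||z_{H'}|\,a(H,H'),\tag{6.2}$$
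where the sum is over validly labeled hyperplanes and
$$a(H,H')=q^2\Pr_x\big[x\in H\cap H',\ \psi_H(x)=\psi_{H'}(x)\big].$$
This quantity is $q$ if $H=H'$, it is $1$ for adjacent pairs, and it is at most $D/q$ otherwise. So (6.2) is at most $\varepsilon(qN^{-1/p}+1)\le2\varepsilon$, which proves (E2).

Restrictions of $F^*$ contribute nothing to $\langle X_\omega,u\rangle$ when $\omega\notin J$. For (E1) we may therefore restrict the sum in (6.2) to spurious labels. Let $Z\le N^{1/p}$ be their total weight $\sum|z_H|$.

If $Z\le q^{11}$, the bound is at most $\varepsilon q^{-24}\cdot q^{22}\cdot q=\varepsilon/q$. Otherwise Lemma 6.5 applies to $\pi(H)=|z_H|/Z$, and the bound is at most
$$\varepsilon\big(q\cdot q^{-11}+1/q+D/q\big)\le s\varepsilon.\qquad∎$$

### 6.4 Remaining proofs

*Proof of Lemma 6.4.* If $F$ violates a constraint (P), then $Q(x,F(x))$ is a nonzero polynomial of degree at most $4D$. So at most $4D$ restrictions are valid.

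Suppose $F$ violates a constraint (I), and write $g=g_e$. Multiplying the difference of its two sides by $\prod_i(x_i+e_i)^D$ gives a nonzero polynomial of degree at most $(t+1)D$. For any $\alpha\in\mathbb F_q$ and $c\in\mathbb F_q^t$,
$$g(x)=\alpha x+c\quad\text{has at most }2^t\text{ solutions},\tag{6.3}$$
because each coordinate solves the nontrivial equation $(x_i+e_i)(\alpha x_i+c_i)=1$. Consequently, for at least $q^t/2$ points $x$, the point $g(x)$ is defined, $g(x)\ne x$, and the constraint fails at $x$. For such $x$, let $\ell_x$ be the line through $x$ and $g(x)$. If $H\supseteq\ell_x$, then $F|_H$ is invalid.

Fix a line $\ell$. If $\ell_x$ is coplanar with $\ell$, then either $x\in\ell$ or $g(x)$ is an affine combination of $x$ and two fixed points of $\ell$. There are $q^2$ such combinations, so (6.3) leaves at most $q+2^tq^2\le q^3$ possibilities for $x$. We can therefore greedily select at least $q^{t-3}/2$ of the lines $\ell_x$, no two of them coplanar.

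A uniformly random hyperplane contains a given $r$-dimensional flat with probability
$$p_r=\frac{q^{t-r}-1}{q(q^t-1)}.$$
Direct calculation gives $p_1\ge1/(2q^2)$ and $p_3\le p_1^2$. Any two selected lines span a $3$-flat. So the number of selected lines contained in a random hyperplane has mean at least $q^{t-5}/4$, and variance at most its mean. By Chebyshev's inequality, at most $4q^{5-t}N\le8q^5$ hyperplanes contain none of them. ∎

*Proof of Lemma 6.5.* All hyperplanes below are in the support of $\pi$. We begin with two observations.

*Common neighbors.* Two nonadjacent hyperplanes $H_1,H_2$ with independent normals have at most $q^3$ common neighbors. Indeed, some component of $\psi_{H_1}-\psi_{H_2}$ is nonzero on $H_1\cap H_2$. At most $q(q+1)$ hyperplanes have a normal in the span of the two normals. Any other common neighbor meets $H_1\cap H_2$ in one of the at most $D$ hyperplanes of that flat on which this component vanishes. Each of those lies in $q^2+q+1$ hyperplanes of $\mathbb F_q^t$. The total is at most $(D+1)(q^2+q+1)\le q^3$.

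*Gluing.* Say that hyperplanes are in *general position* if any three or fewer of their normals are independent. If $H_1,\dots,H_r$ are pairwise adjacent and in general position, then their labels are restrictions of one tuple of degree at most $D$.

We prove this for each component by induction on $r$. Let $\lambda_i=0$ be an equation of $H_i$, and suppose $F$ matches the first $r-1$ labels. On $H_r$, the polynomial $F-\psi_{H_r}$ vanishes on the distinct hyperplanes $H_i\cap H_r$ for $i<r$. So it equals $\lambda_1\cdots\lambda_{r-1}G$ there, where $G=0$ or $\deg G\le D-r+1$. Extend $G$ to $\mathbb F_q^t$ with the same degree. Then $F-\lambda_1\cdots\lambda_{r-1}G$ matches all $r$ labels.

Now suppose the adjacency probability exceeds $1/q$. We use three times that a $[0,1]$-valued variable with mean at least $2\eta$ is at least $\eta$ with probability at least $\eta$.

First, call $H$ *popular* if its neighbors have mass at least $1/(2q)$. Popular hyperplanes have mass at least $1/(2q)$, so there are at least $q^{10}/2$ of them. Each pair of hyperplanes excludes at most $q(q+1)$ others from general position. Hence we can greedily choose a set $\mathcal H$ of $q^3$ popular hyperplanes in general position.

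Second, with probability at least $1/(4q)$, a draw from $\pi$ is adjacent to at least $q^2/4$ members of $\mathcal H$. The common neighbors of nonadjacent pairs in $\mathcal H$ have total mass at most $q^6\cdot q^3\cdot q^{-11}<1/(4q)$. So some hyperplane has at least $q^2/4$ neighbors in $\mathcal H$ that are pairwise adjacent. Call this set $\mathcal C$, and glue its labels into a tuple $F$.

Third, the members of $\mathcal C$ are popular. So with probability at least $1/(4q)$, a draw $H$ is adjacent to at least $|\mathcal C|/(4q)\ge q/16>2D$ of them. By general position, no three of these meet $H$ in the same flat. Thus $\psi_H-F$ vanishes on more than $D$ hyperplanes of $H$, which forces $\psi_H=F|_H$.

This holds for at least $q^{10}/4>8q^5$ hyperplanes, all validly labeled. By Lemma 6.4, $F$ is a solution. But then these labels are not spurious, a contradiction. ∎
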